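# Local mass, undetectable clusters and false comparisons in minimally informative Bayesian analysis of normal means

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the limit of Dirichlet process model, whose base measure is $M$ times Lebesgue measure, for $k\to\infty$ normal means with known variance. The local mass $M$ may vary between powers of $\log k$. When the true means form a bounded number of narrow groups within a range of order $\sqrt{\log k}$, we find how the posterior clusters are distributed over location and size: they fill the region in which a cluster cannot be detected. For bounded means the edge of this region is the Ingster–Donoho–Jin boundary, and a fixed $M$ produces asymptotically $M(\log k)^{3/2}/\sqrt2$ clusters, whatever the means are. When all means are equal, the experimentwise error rate of the Bayesian pairwise comparisons tends to 0 if $M\sqrt{\log k}\to0$ and to 1 if $M\sqrt{\log k}\to\infty$. At the smaller scale $M\asymp(\log k)^{-3/2}$, the number of spurious clusters has a Poisson limit, and the posterior probability that all means are equal yields a test which attains the detection boundary.

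*Keywords*: Detection boundary; Dirichlet process; Experimentwise error; Improper prior; Local mass; Multiple comparisons

## 1. Introduction

Bush *et al.* (2010) proposed a minimally informative non-parametric analysis in which the base measure of a Dirichlet process spreads over the line while its mass per unit length, the local mass $M$, is held fixed. They proved that this limit of Dirichlet process (LIMDIR) model has a proper, non-degenerate posterior on the partitions of $k$ treatment means. They used that posterior for multiple comparisons, following Gopalan and Berry (1998), and chose $M$ by simulation to match a classical error rate. Lee *et al.* (2014) developed the idea of local mass further. This work leaves open what the posterior says when there are many treatments, and how small $M$ must be for the analysis not to create differences of its own.

We answer these questions for normal observations with known variance. Theorem 1 shows that, for means in boundedly many narrow groups, the posterior scatters clusters uniformly in location and in logarithm of size, up to the size at which the data would reveal them. Theorem 2 shows that, when all means are equal, these clusters together capture the extreme observations. False comparisons appear at $M\asymp(\log k)^{-1/2}$, and above that scale they are due to a number of treatments of order $M\sqrt{\log k}$. Theorem 3 identifies the scale $(\log k)^{-3/2}$ at which spurious clusters first appear.

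Earlier asymptotic work on the clusters concerns a fixed, proper base distribution. Miller and Harrison (2014) proved inconsistency for the number of components, and Yang *et al.* (2019) bounded the posterior odds of successive numbers. Ascolani *et al.* (2023) and Ohn and Lin (2023) considered a random and a shrinking total mass respectively. Closest to theorem 1, Ascolani (2026) obtained upper and lower bounds of order $\log k$ for data from a finite mixture. The effects found here come from clusters at a distance of order $\sqrt{\log k}$ from every true mean, where a fixed proper distribution has vanishing mass. The boundary that governs them is known from sparse mixture testing (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014).

Three ideas are borrowed. Our concentration lemma follows Ghosal and van der Vaart (2001) and Zhang (2009); see also Ignatiadis and Kankanala (2026). Bounding a number of atoms by a dimension is familiar from non-parametric maximum likelihood (Lindsay, 1983; Polyanskiy and Wu, 2020). Lemma 4 uses the optimal basis of a linear programme with random costs, a device of Dyer *et al.* (1986).

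Section 2 describes the clusters. Section 3 treats multiple comparisons, and Section 4 the calibration of the local mass. Conclusions follow in Section 5.

## 2. The clusters of the limit of Dirichlet process model

Let $X_i\sim N(\theta_i^0,1)$, $i=1,\ldots,k$, be independent. A balanced one-way layout with known variance reduces to this by rescaling. A draw $\boldsymbol\theta$ from the posterior has $p$ clusters, with sizes $c_j$ and locations $\gamma_j$. For a base measure $\alpha$, proper or not, its distribution is proportional to

$$\prod_{j=1}^p\Big\{\Gamma(c_j)\prod_{i\in\text{cluster }j}\phi(X_i-\gamma_j)\,\alpha(\mathrm d\gamma_j)\Big\},\tag{1}$$

where $\phi$ is the standard normal density. The LIMDIR model has $\alpha(\mathrm dx)=M\,\mathrm dx$. Write

$$L=\log k,\qquad T=\sqrt{2L},\qquad Q=(1+MT)L.$$

For a measure $H$ let $f_H(y)=\int\phi(y-x)H(\mathrm dx)$. Let $H_0$ be the empirical distribution of the true means, and put $f_0=f_{H_0}$. The squared Hellinger distance is $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

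Unconditional probabilities refer to the joint law of the data and a posterior draw. The constants $c$ and $C$ may change from line to line. The means and $\alpha$ may depend on $k$, subject to two conditions, in which $A\geqslant0$, $b>0$ and $m$ are fixed.

(a) *Condition on the base measure*: $\alpha$ has a density that is at most $M$ everywhere and at least $bM$ on $I=[-(A+3)T,(A+3)T]$, where $|\log M|=O(\log L)$.

(b) *Condition on the means*: $|\theta^0_i|\leqslant AT$ for all $i$, and there are $\mu_1,\ldots,\mu_m\in[-AT,AT]$ with $\max_i\min_l|\theta_i^0-\mu_l|=o(T)$.

The first condition admits overdispersed normal base measures as well as the LIMDIR model. The second places no restriction on the sizes of the groups or on the arrangement within them.

### 2.1. The undetectable region

**Definition 1.** Let $\omega(y)=\max\{1,kf_0(y)\}^{1/2}$ and

$$\psi(x)=\min_y\{(y-x)^2/2+\log\omega(y)\}.$$

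The *undetectable region* is the set of locations $x$ and sizes $w$ with $\log w\leqslant\psi(x)$.

The function $\omega$ is the noise level in the count of observations near $y$. Up to a constant, $e^{\psi(x)}$ is the largest $w$ for which the signal $w\phi(y-x)$ stays below this level everywhere. We have $0\leqslant\psi\leqslant L/2$, and $\psi$ is $O(T)$-Lipschitz and vanishes for $|x|\geqslant(A+1)T$. For $x\in I$ the minimum is attained in $I$.

**Theorem 1.** Assume conditions (a) and (b). Fix $\beta\in[0,1]$, and let $B$ be a Borel set, which may depend on $k$. Then

$$\#\{j:\gamma_j\in B,\ c_j\leqslant k^\beta\}=\int_B\min\{\psi(x),\beta L\}\,\alpha(\mathrm dx)+o_P(Q).$$

If $\max|\theta_i^0|=o(T)$, then $\log\omega(y)=(L-y^2/2)_+/2+o(L)$ uniformly. Minimizing over $y$ gives $\psi(uT)=Lh(u)+o(L)$, where

$$h(u)=\begin{cases}1/2-u^2,&|u|\leqslant1/2,\\(1-|u|)_+^2,&|u|>1/2.\end{cases}$$

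The curve $\beta=h(u)$ is the Ingster–Donoho–Jin boundary for detecting $k^\beta$ means at $uT$. Since $\int h=1/2$, we obtain the following result.

**Corollary 1.** Suppose that $\max|\theta_i^0|=o(T)$, that $MT$ is bounded away from 0 and that $M\leqslant L^{O(1)}$. If $\alpha$ has density $M\exp\{-x^2/(2v^2T^2)\}$ for a fixed $v\in(0,\infty]$, then

$$\frac p{MTL}\to\int h(u)\exp\{-u^2/(2v^2)\}\,\mathrm du$$

in probability. In particular, $p/(ML^{3/2})\to1/\sqrt2$ in the LIMDIR model.

### 2.2. Latent weights

Appendix A shows that, with probability tending to 1, no cluster lies outside $I$. We therefore restrict $\alpha$ to $I$.

Let $G=\sum w\delta_\gamma$ be the gamma process whose atoms $(\gamma,w)$ are Poisson with intensity $\alpha(\mathrm d\gamma)w^{-1}e^{-w}\mathrm dw$. Write $|G|$ for its total mass and $\bar G=G/|G|$. For any $B$, the mass $G(B)$ is gamma with shape $\alpha(B)$. It is independent of the normalized restriction of $G$ to $B$ and of the atoms outside $B$.

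Define the posterior of $G$ by weighting its law by $\prod_if_G(X_i)$. Given $G$, allocate each treatment $i$ independently to the atom $(\gamma,w)$ with probability $w\phi(X_i-\gamma)/f_G(X_i)$.

We use the Mecke formula and its version for tuples of distinct points (Last and Penrose, 2017). For a Poisson process $\Pi$ with intensity $\mu$, it states that

$$E\sum_{z\in\Pi}g(z,\Pi\setminus z)=\int Eg(z,\Pi)\,\mu(\mathrm dz).$$

Applied to the expanded product, it gives the representation of Lo and Weng (1989). The allocation has law (1). Given the allocation, the occupied atoms have independent gamma weights with shapes $c_j$, and the unoccupied atoms are Poisson with the original intensity. In addition, $|G|$ is gamma with shape $k+\alpha(I)$ *a posteriori*, and $\bar G$ has the usual Dirichlet process posterior.

With probability tending to 1,

$$\max_i|X_i|\leqslant(A+1)T,\qquad\min_ikf_0(X_i)\geqslant\frac1L,\qquad\sum_i\frac1{kf_0(X_i)}\leqslant L.\tag{2}$$

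The first statement is the normal tail bound. Within that range, the expected number of violations of the second is $O(T/L)$, and the sum has expectation $O(T)$. We assume (2) from now on.

**Lemma 1.** Assume condition (a) and $\max|\theta_i^0|\leqslant AT$. Put $u_i=f_0(X_i)/f_{\bar G}(X_i)$. There is $\Delta=L^{O(1)}$ such that, with probability tending to 1,

$$\big||G|-k\big|\leqslant L\sqrt k,\qquad d^2(f_{\bar G},f_0)\leqslant\Delta/k,\qquad\sum_i(u_i-1)^2\leqslant\Delta.$$

The proof is in Appendix A. We call such a $G$ *good*. For good $G$ and fixed $\varepsilon>0$, the Cauchy–Schwarz inequality gives

$$\sum_i\log(1+r_iu_i)=\sum_ir_i+o(1)\quad\text{uniformly over }\|r\|\leqslant k^{-\varepsilon},\tag{3}$$

where $\|\cdot\|$ is the Euclidean norm.

Given $\delta>0$, call $x\in I$ *far* if $\min_l|x-\mu_l|>\delta T$, and *near* otherwise.

**Lemma 2.** Assume condition (b) and fix $\delta>0$. If $H$ is a probability measure on $I$ with $d^2(f_H,f_0)\leqslant L^{O(1)}/k$, then, uniformly in $y\in I$,

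$$k\int_{\rm far}\phi(y-x)H(\mathrm dx)\leqslant k^{o(1)}\omega(y),\qquad k\int_{\rm far}e^{-\psi}\,\mathrm dH\leqslant k^{o(1)}.$$

*Proof.* For $x,y=O(T)$, the logarithms of $f_0(y)$, $\omega(y)$ and $\phi(y-x)$ are $O(T)$-Lipschitz in $y$. A shift of $o(T)$ therefore changes these functions by a factor $k^{o(1)}$. From

$$|f_H-f_0|\leqslant2\sqrt{f_0}\,|\sqrt{f_H}-\sqrt{f_0}|+(\sqrt{f_H}-\sqrt{f_0})^2$$

we obtain

$$k\int_y^{y+1}|f_H-f_0|\leqslant k^{o(1)}\omega(y).\tag{4}$$

To remove the contribution of the true means, let $\Psi(x)=\prod_l\sinh^{2j}\{(x-\mu_l)/T\}$. By condition (b), we can choose $j=o(L)$ so that $\Psi(\theta_i^0)\leqslant1/k$ for all $i$. Then $\Psi\geqslant0$ everywhere, and $\Psi\geqslant\delta^{2jm}=k^{-o(1)}$ on the far set.

We can write $\Psi(x)=\sum_ta_te^{tx}$, with $|t|\leqslant2jm/T=o(T)$ and $\sum|a_t|=k^{o(1)}$. Since $e^{tx}\phi(y-x)=e^{ty+t^2/2}\phi(y+t-x)$,

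$$k\int\Psi(x)\phi(y-x)H(\mathrm dx)\leqslant1+k^{o(1)}\sum_t|a_t|\,k|f_H-f_0|(y+t).$$

Integrating over a unit interval of $y$ and using (4) proves the first claim. The second follows because $e^{-\psi(x)}\leqslant k^{o(1)}\int_I\phi(y-x)\omega(y)^{-1}\mathrm dy$. □

Put $V_i(x)=\phi(X_i-x)/\{kf_0(X_i)\}$ and

$$\chi(x,y)=(y-x)^2/2+\log\omega(y)-\psi(x)\geqslant0.$$

By (2),

$$V_i(x)\leqslant\Big\{\frac L{kf_0(X_i)}\Big\}^{1/2}e^{-\psi(x)-\chi(x,X_i)},\qquad\|V(x)\|\leqslant Le^{-\psi(x)}.\tag{5}$$

Let $I_0$ be the set of $x\in I$ for which

$$\Big|\sum_iV_i(x)-1\Big|\leqslant L^2e^{-\psi(x)}.\tag{6}$$

Then $I\setminus I_0$ has length $o_P(T)$. To see this, restrict the summands to the set $\mathcal Y$ of values allowed by the first two statements of (2). The restricted sum has variance at most $CTLe^{-2\psi(x)}$. Off $\mathcal Y$ we have $\omega=1$ and so $\phi(y-x)\leqslant e^{-\psi(x)}$, which bounds the bias by $CTe^{-\psi(x)}$. Chebyshev's inequality and Fubini's theorem give the claim.

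### 2.3. Births and deaths of clusters

Let $a=1/L$, and mark each atom of $G$ as *active* independently with probability $w/(a+w)$. Put

$$F(G)=e^{-|G|}\prod_if_G(X_i),\qquad\nu(\mathrm d\gamma,\mathrm dw)=\frac{\alpha(\mathrm d\gamma)\,\mathrm dw}{a+w}.$$

Given the inactive atoms, the posterior of the active atoms has density proportional to $F$ with respect to $\sum_n\nu^{\otimes n}/n!$.

We shall show that undetectable atoms can be added without changing $F$ appreciably, and that surplus atoms can be removed. Removal is the harder step and needs two lemmas.

**Lemma 3.** Assume conditions (a) and (b), and fix $\eta>0$. For large $k$ there are $D\leqslant\eta L$ functions on $I$, depending on the data and including the constant 1, with the following property. If $G$ is good and a positive measure $G'$ on $I$ gives these functions the same integrals as $G$, then $F(G')/F(G)=1+o(1)$ uniformly.

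*Proof.* We approximate $V(x)$ by a vector $\tilde V(x)$ in a subspace of small dimension.

Divide $I\times I$ into squares of side $\rho T$, and retain those that meet $\{\chi\leqslant\rho^2L/2\}$. Two points of this set satisfy

$$(x-x')(y-y')=\chi(x,y')+\chi(x',y)-\chi(x,y)-\chi(x',y')\geqslant-\rho^2L.$$

Points in non-adjacent squares on one antidiagonal give a product of at most $-2\rho^2L$. Hence at most two squares are retained on each antidiagonal, and $O(1/\rho)$ in all.

On a square with centre $(x_0,y_0)$, the kernel $\phi(y-x)$ is a function of $x$ times a function of $y$ times $e^z$, where $z=(x-x_0)(y-y_0)$ and $|z|\leqslant\rho^2L/2$. Keeping $\lceil4\rho^2L\rceil$ terms of the series for $e^z$ gives relative error at most $k^{-\rho^2}$. For far $x$, define $\tilde V(x)$ by this truncation on the retained squares and by 0 elsewhere. These vectors span dimension $O(\rho L)$, which is at most $\eta L/3$ for small $\rho$. By (5),

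$$\|V(x)-\tilde V(x)\|\leqslant Lk^{-\rho^2/2}e^{-\psi(x)}.$$

For $|x-\mu_l|\leqslant\delta T$, write $\phi(X_i-x)=\phi(X_i-\mu_l)e^{-(x-\mu_l)^2/2}e^z$, where $|z|\leqslant C\delta L$. Keep $\lfloor\eta L/(3m)\rfloor$ terms of the series. If $\delta$ is sufficiently small, this gives $\|V(x)-\tilde V(x)\|\leqslant k^{-2}$.

Take as functions the coordinates of $\tilde V$ in a basis of its span, together with $1$, $\sum_iV_i$ and $e^{-\psi}1_{\rm far}$. Let $r=(k/|G|)\int V\,\mathrm d(G'-G)$. Then $\sum r_i=0$, and we may replace $V$ by $V-\tilde V$ in the integral. The bound of lemma 2 on $\int_{\rm far}e^{-\psi}$ holds for $G'$ because it holds for $G$. Thus $\|r\|\leqslant k^{-c}$. Since $F(G')/F(G)=\prod(1+r_iu_i)$, the result follows from (3). □

**Lemma 4.** Let $\mathbf A$ be a matrix with $D$ independent rows, whose row space contains $(1,\ldots,1)$. Let $w$ be a positive vector. For each set $J$ of $D$ independent columns put $v^J=\mathbf A_J^{-1}\mathbf Aw$. Then

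$$\sum_{J:\,v^J\geqslant0}\ \prod_{j\in J}\frac{a+w_j}{a+v_j^J}\geqslant1.$$

*Proof.* Let $Y_j$ be independent exponential variables with rates $a+w_j$. Minimize $\sum Y_jv_j$ over the non-empty, bounded polytope $\{v\geqslant0:\mathbf Av=\mathbf Aw\}$. There is an optimal basis $J$. This means that $v^J\geqslant0$ and that $Y_l\geqslant\pi^{\rm T}\mathbf A_l$ for $l\notin J$, where $\pi$ solves $\pi^{\rm T}\mathbf A_j=Y_j$ for $j\in J$.

Fix $J$ with $v^J\geqslant0$. Given $(Y_j)_{j\in J}$, the inequalities for $l\notin J$ hold with probability

$$\exp\Big\{-\sum_{l\notin J}(a+w_l)(\pi^{\rm T}\mathbf A_l)_+\Big\}\leqslant\exp\Big(-\sum_{l\notin J}w_l\pi^{\rm T}\mathbf A_l\Big)=\exp\Big\{-\sum_{j\in J}(v_j^J-w_j)Y_j\Big\}.$$

The expectation of the right-hand side is the product in the statement. Summing over $J$ completes the proof. □

*Proof of theorem 1.* Fix a small $\varepsilon>0$, and define the far set with $\delta=\varepsilon$. Let

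$$E^+=\{(x,w):x\in I,\ w\leqslant2k,\text{ and }w\leqslant k^\varepsilon e^{\psi(x)}\text{ if }x\text{ is far}\},$$

$$E^-=\{(x,w):x\in I_0,\ w\leqslant k^{-\varepsilon}e^{\psi(x)}\}.$$

By lemma 2, every atom of a good $G$ lies in $E^+$. We have $\int_0^W\mathrm dw/(a+w)=\log(1+LW)$, and the near set has $\alpha$-measure at most $C\varepsilon MT$. Hence $\nu(E^+)$ and $\nu(E^-)$ are both within $C\varepsilon Q$ of $\int\psi\,\mathrm d\alpha$, which is at most $CQ$. Write $n$ for the number of active atoms and $n_R$ for the number in a set $R$.

*Deaths.* Let $s=\lceil\varepsilon Q\rceil$, and take the functions of lemma 3. We claim that, for $j\geqslant D+s$,

$$P(n=j,\ G\text{ good}\mid\mathbf X)\leqslant2\binom{D+s}D\nu(E^+)^s\,\frac{(j-s)!}{j!}\,P(n=j-s\mid\mathbf X).\tag{7}$$

In the integral for the left-hand side, fix the inactive atoms, all locations, and all active weights except the first $D+s$. Evaluate the $D$ functions at the first $D+s$ locations. Replace redundant rows by coordinate vectors to obtain a matrix $\mathbf A$ of rank $D$.

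Multiply the integrand by the sum in lemma 4. In the term for $J$, each factor $(a+w_l)^{-1}$ with $l\in J$ becomes $(a+v^J_l)^{-1}$. By lemma 3, $F(G)\leqslant2F(G')$, where $G'$ has weights $v^J$ on $J$ and omits the other $s$ atoms. The change of variables $w\mapsto(v^J,w_{J^c})$ has unit Jacobian.

Now discard every constraint except that $v^J\geqslant0$ and that the omitted atoms lie in $E^+$. The omitted atoms integrate to $\nu(E^+)^s$. What remains is the integral over $j-s$ active atoms, which proves (7).

For $j\geqslant\nu(E^+)+2s$ we have $\nu(E^+)^s(j-s)!/j!\leqslant(1+c\varepsilon)^{-s}$. Choose $\eta$ in lemma 3 so small that $D\leqslant s$ and $\binom{D+s}D\leqslant(1+c\varepsilon)^{s/2}$. Summing (7) over these $j$ shows that, with probability tending to 1,

$$n\leqslant\nu(E^-)+C\varepsilon Q.\tag{8}$$

*Births.* Let $G$ be good and $(x,w)\in E^-$, and put $r=(k/|G|)wV(x)$. By (5), (6) and the bound $w\leqslant k^{1/2-\varepsilon}$, both $\|r\|$ and $|\sum r_i-w|$ are $O(L^2k^{-\varepsilon})$. By (3),

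$$F(G+w\delta_x)/F(G)=1+o(1).\tag{9}$$

For $R\subset E^-$, the Mecke formula gives

$$(j+1)P(n_R=j+1\mid\mathbf X)\geqslant\{1-o(1)\}\nu(R)P(n_R=j,\ G\text{ good}\mid\mathbf X).$$

Summing, we find that, for $0\leqslant j\leqslant\nu(R)-\varepsilon Q/2$,

$$P(n_R\leqslant j\mid\mathbf X)\leqslant(1-c\varepsilon)P(n_R\leqslant j+1\mid\mathbf X)+P(G\text{ not good}\mid\mathbf X).$$

Iterating $\lfloor\varepsilon Q/2\rfloor$ times shows that $n_R\geqslant\nu(R)-\varepsilon Q$ with probability tending to 1.

*Conclusion.* Apply the last bound to the parts of $E^-$ inside and outside $B\times(0,k^\beta]$, and combine it with (8). The number of active atoms in $B\times(0,k^\beta]$ is then within $C\varepsilon Q$ of the integral in the theorem.

There are $O_P(MT\log L)=o_P(Q)$ unoccupied active atoms. Given the allocation, each cluster is active and satisfies $|\log(w_j/c_j)|\leqslant\log L$ with probability $1-o(1)$, uniformly in $c_j$. Thus only a fraction $o_P(1)$ of the clusters fail to do so. Changing $\beta$ by $\varepsilon$ changes the integral by at most $C\varepsilon Q$. Since $\varepsilon$ is arbitrary, the theorem follows. □

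## 3. Multiple comparisons

Fix a cut-off $\lambda\in(0,1)$, and declare treatments $i$ and $j$ different if $P(\theta_i=\theta_j\mid\mathbf X)<\lambda$. In this section all true means are 0, so every declaration is false. For the LIMDIR model the common value is immaterial.

Let $n_F$ be the smallest number of treatments that between them are involved in every declaration. The experimentwise error rate is $P(n_F>0)$.

**Theorem 2.** Suppose that all true means are 0 and that condition (a) holds with $A=0$.

(i) In all cases $n_F=O_P(1+MT)$.

(ii) If $MT\to0$, then $P(n_F>0)\to0$.

(iii) If $MT\to\infty$, then $P(n_F>0)\to1$ and $n_F$ is of exact order $MT$ in probability. More precisely, for each $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta-o(1)$, the treatments with the $\lfloor cMT\rfloor$ largest observations are all declared different from every treatment with $X_j\leqslant T/2$.

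Comparing only the main cluster with a singleton would suggest a different threshold. The largest observation has $k\phi(X_i)$ of order $T$, so that comparison gives odds of order $M/T$. The proof shows that the errors arise much earlier, from undetectable clusters that lie well inside the range of the data.

### 3.1. The main cluster

An atom $(\gamma,w)$ contributes $(w/k)e^{\gamma y-\gamma^2/2}$ to the ratio $f_G(y)/\{k\phi(y)\}$. Let $r^+(y)$ be the contribution of the atoms with $\gamma\geqslant0.4T$, and $1+e(y)$ that of all the others. Define $r^-$ in the same way for $\gamma\leqslant-0.4T$. Put

$$\bar e(y)=k^{-1/2}\exp\{y^2/4-(y-0.8T)_+^2/4\}.$$

**Lemma 5.** Under the assumptions of theorem 2, with probability tending to 1,

$$-k^{-1/2+o(1)}\leqslant e(y)\leqslant k^{o(1)}\bar e(y)\qquad\text{for }|y|\leqslant T,\tag{10}$$

and $G$ has an atom of weight at least $(1-1/L)k$ within $k^{-1/4+o(1)}$ of 0.

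*Proof.* Let $G$ be good. The first two moments of $\bar G$ are the integrals of $y$ and $y^2-1$ against $f_{\bar G}-\phi$. By the Hellinger bound, both are at most $k^{-1/2+o(1)}$ in absolute value.

Let $\delta\to0$ so slowly that lemma 2 still applies. A Taylor expansion in $\gamma$ shows that the near atoms contribute $1+O(k^{-1/2+o(1)})$. By lemma 2, the far atoms contribute at most $k^{-1/2+o(1)}e^{y^2/4}$. The contribution of those with $\gamma<0.4T$ has logarithmic derivative at most $0.4T$. Using this beyond $y=0.8T$ gives (10).

By theorem 1 and Section 2.2, we may assume that $p$, the unoccupied mass and the number of atoms of weight at least 1 are all at most $L^{O(1)}$. If no atom has weight at least $(1-1/L)k$, then two atoms have weight $k^{1-o(1)}$. Any atom of this weight lies within $k^{-1/4+o(1)}$ of 0, by the second-moment bound.

Describe such a pair by its total weight $W$, its centre of mass $\mu$, its signed separation $x$ and the share $\pi\leqslant1/2$ of the lighter atom. Up to bounded factors, its intensity is $W^{-1}e^{-W}\mathrm dW\,\mathrm d\mu\,\mathrm dx\,\mathrm d\pi/\pi$. Keep $W$ and $\mu$, and map

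$$x\mapsto k^{1/8}x,\qquad\pi\mapsto k^{-1/4}\pi[1-\pi],$$

where $[\cdot]$ denotes rounding to a multiple of $k^{-1/16}$. This map expands the intensity by $k^{1/8}$, and each point has $O(k^{1/16})$ preimages. Both new weights exceed 1.

The map preserves the mass and mean of $\bar G$. It changes the second moment by at most $k^{-9/16+o(1)}$, and the $j$th moment, for $j\geqslant3$, by at most $k^{-1/2-(j-2)/8+o(1)}$.

Expand $e^{\gamma X_i-\gamma^2/2}$ in Hermite polynomials up to degree 7. The remainder contributes at most $k^{-5/4+o(1)}$ for each $i$. For each polynomial of degree 2 to 7, its values at the data have sum and Euclidean norm $O_P(\sqrt k)$. By (3), the map changes $F$ by a factor $1+o(1)$.

The Mecke formula now bounds the posterior probability of such a pair by $Ck^{-1/16}$ times the number of eligible pairs in the image configuration. That number is at most $L^{O(1)}$, so the probability tends to 0. □

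Lemma 5 and its mirror image show that the atoms with $|\gamma|<0.4T$ contribute $1+o(1)$ uniformly on $[-T,T]$, and that the main atom alone does so. Hence

$$P(i\text{ is not allocated to the main atom}\mid G,\mathbf X)\leqslant r^+(X_i)+r^-(X_i)+o(1).\tag{11}$$

### 3.2. The extreme observations

For $1\leqslant N\leqslant L^{O(1)}$ define $y_*>0$ by $k\phi(y_*)=NT$. Then $0<T-y_*=O(\log L/T)$, and the expected number of observations above $y_*$ is $N\{1+o(1)\}$. Use the coordinate $t=T(y_*-y)$, with $t_i$ corresponding to $X_i$. Define

$$\kappa(t)=\{k\phi(y)/T\}^{1/2},\qquad W(t)=\sum_{i:\,0\leqslant t_i\leqslant t}\frac1{\kappa(t_i)}-\int_0^t\kappa,$$

$$S(y)=\#\{i:X_i>y\}-k\int_y^\infty\phi.$$

The $t_i$ have intensity $\kappa^2$, and $\kappa(t)^2\leqslant Ne^t$ for $t\geqslant0$. Also $EW(t)^2\leqslant t$, and $ES(y)^2\leqslant2k\phi(y)/T$ for $y\geqslant y_*$.

Given $\eta>0$, Markov's inequality therefore provides $K$, not depending on $N$, such that with probability at least $1-\eta$

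$$\begin{gathered}\int_0^\infty\frac{W(t)^2\,\mathrm dt}{(1+t)^{7/3}}\leqslant K,\qquad|S(y_*)|\leqslant K\sqrt N,\qquad\sum_{t_i\geqslant0}e^{-1.1t_i}\leqslant KN,\\T(\max X_i-y_*)\leqslant K\log(2N),\qquad T^2\int_{y_*}^\infty\frac{S_+^2}{k\phi}\leqslant K\log(2N).\end{gathered}\tag{12}$$

For the last bound we first bound $\max X_i$, beyond which $S_+=0$.

With probability tending to 1 we also have

$$\sum_ie^{-0.4t_i}\leqslant k^{0.37},\qquad\sum_ie^{-0.7t_i}\bar e(X_i)\leqslant k^{-0.01}.\tag{13}$$

The first sum has mean $k^{0.36+o(1)}$. Restricted to $|X_i|\leqslant T$, the second has mean at most

$$k^{o(1)}\int_{-T}^T\exp\{-0.2T(T-y)-(y-0.8T)_+^2/4\}\,\mathrm dy=k^{-0.02+o(1)}.$$

*Proof of theorem 2.* Assume (12), (13) and their mirror images. Constants may depend on $K$. Condition on the atoms to the left of $0.4T$, and assume that they satisfy (10).

*Blocks.* Divide $[0.4T,3T]$ according to the value of $z=\gamma-y_*/2$ into blocks of two kinds:

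- $z\in[2^j,2^{j+1})$ with $j\geqslant0$, for which we set $U=T/2^j$ and $l=0$;
- $z\in[-l,-l+1)$ with $l\geqslant0$, for which we set $U=T$.

In every case $U\geqslant1/3$.

Let $r$ be the contribution of the atoms in a block $B$, and put $g=r\kappa$. The part of $g$ due to one atom is proportional to $\exp\{-zt/T-t^2/(4T^2)\}$. Let $\zeta$ be the sum over the atoms of the maxima of these parts on $t\geqslant0$. Then $g\leqslant\zeta$ on $t\geqslant0$, and

$$g(0)\leqslant\zeta e^{-(l-1)_+^2},\qquad\int_0^\infty g^2\geqslant cU\zeta^2,\qquad\Big\{\int_0^\infty g'^2(1+t)^{7/3}\Big\}^{1/2}\leqslant C(1+l)^2U^{2/3}\zeta.\tag{14}$$

The first inequality holds because a part with $z<0$ has its maximum at $t=-2zT$, where it is $e^{z^2}$ times its value at 0. The second holds because each part exceeds a fixed fraction of its maximum on $[2lT,2lT+U]$. The third follows by integration for one atom and then by Minkowski's inequality.

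Condition also on the atoms outside $B$ and on the normalized restriction of $G$ to $B$. Then $\zeta$ is a fixed multiple of $G(B)$. It has density proportional to $\zeta^{\alpha(B)-1}e^{\ell(\zeta)}$, where $\ell=\log F$ is concave and

$$\zeta\ell'(\zeta)=\sum_i\frac{r(X_i)}{1+e(X_i)+r^+(X_i)}-k\int r\phi.\tag{15}$$

*Part (i).* Suppose that $r(y_*)\leqslant1$, and put $q=r/(1+r)$. By (13), $\sum r(X_i)\leqslant k^{0.38}r(y_*)$. Since $r^+\geqslant r$, equations (10) and (15) give

$$\zeta\ell'(\zeta)\leqslant-k\int rq\phi+\Big\{\sum_iq(X_i)-k\int q\phi\Big\}+\zeta.$$

On $y\leqslant y_*$, the first term contributes at most $-\frac12\int g^2$. The term in braces contributes $-\int W\{g/(1+r)\}'\mathrm dt$, after integration by parts. Here $|\{g/(1+r)\}'|\leqslant|g'|+3\zeta e^{-0.4t}$. By (12) and (14), this contribution is at most $C(1+l)^2U^{2/3}\zeta$.

On $y>y_*$ we have $0\leqslant\mathrm dq/\mathrm dy\leqslant3Tq$. The term in braces therefore contributes

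$$q(y_*)S(y_*)+\int_{y_*}^\infty S\,\mathrm dq\leqslant K\zeta+k\int_{y_*}^\infty q^2\phi+C\log(2N).$$

The integral on the right is absorbed by $-k\int rq\phi$. Altogether,

$$\zeta\ell'(\zeta)\leqslant-cU\zeta^2+C\{(1+l)^2U^{2/3}\zeta+\log(2N)\}.$$

For a suitable $C$, the right-hand side is at most $-\alpha(B)-2$ at

$$\zeta_B=C\big[(1+l)^2U^{-1/3}+\{MT+\log(2N)\}^{1/2}U^{-1/2}\big].$$

Summing over the blocks gives

$$N^{-1/2}\sum_B\zeta_Be^{-(l-1)_+^2}\leqslant C\big[\{MT+\log(2N)\}/N\big]^{1/2}.\tag{16}$$

Take $N$ to be a large multiple of $1+MT$, so that (16) is as small as we wish. Since $r(y_*)=g(0)/\sqrt N$, this also ensures that $r(y_*)\leqslant1$ at $\zeta=\zeta_B$, as we assumed.

By concavity, $\zeta\ell'(\zeta)\leqslant-\alpha(B)-2$ for all $\zeta\geqslant\zeta_B$. The density of $\zeta$, multiplied by $\zeta^3$, is therefore decreasing there, and so the conditional mean of $\zeta$ is at most $2\zeta_B$. Given the atoms to the left of $0.4T$, the mean of $r^+(y_*)$ is thus at most twice (16).

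The function $r^+$ is increasing, and the mirror argument applies to $r^-$. By (11), no two treatments with observations in $[-y_*,y_*]$ are declared different. By (12), there are $O(N)$ other treatments.

*Part (ii).* Now $N$ may be taken to be a large constant. The blocks with $U>U_0$ contribute at most $CU_0^{-1/3}$ to the mean of $r^+(y_*)$. For fixed $U_0$, boundedly many blocks remain. For each of them, (10) and (12)–(14) give

$$\zeta\ell'(0)\leqslant\int_0^\infty g\,\mathrm dW+\sum_{X_i>y_*}r(X_i)+\zeta\leqslant C\zeta.$$

By concavity, $\ell'\leqslant C$ everywhere. The conditional probability that $\varepsilon<\zeta\leqslant1/\varepsilon$ is therefore at most

$$e^{C/\varepsilon}\{\varepsilon^{-2\alpha(B)}-1\},$$

which tends to 0 because $\alpha(B)\leqslant3MT\to0$. The probability that $\zeta>1/\varepsilon$ is at most $2\varepsilon\zeta_B$.

Hence $r^+(y_*)\to0$ in posterior probability. By (12), $r^+(\max X_i)\leqslant(2N)^{3K}r^+(y_*)$. The same holds for $r^-$, so (11) shows that no pair is declared different.

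*Part (iii).* Fix $J>1/\lambda$, and use the single block $B=[0.7T,0.8T]$. For this block $\zeta=\sqrt N\,r(y_*)$, and (14) holds with $U=1$ and $l=0$. We show that $r^+(y_*)\geqslant J$ with posterior probability tending to 1. We may suppose that the atoms outside $B$ contribute at most $J$ to $r^+(y_*)$.

While $r(y_*)\leqslant2J$, we have $r\leqslant2Je^{-0.7t}$ and $r^+\leqslant3Je^{-0.4t}$ for $t\geqslant0$. In (15), drop the observations above $y_*$ and use $1/(1+x)\geqslant1-x$. This gives

$$\zeta\ell'(\zeta)\geqslant\int_0^\infty g\,\mathrm dW-k\int_{y_*}^\infty r\phi-\sum_{t_i\geqslant0}r(X_i)\{e(X_i)+r^+(X_i)\}\geqslant-CJ^2N.$$

Indeed, the first term is $O(J\sqrt N)$. The second is $O(JN)$ because $\gamma\leqslant0.8T$. The sum is bounded by (10), (12) and (13).

Since $\alpha(B)\geqslant0.1bMT$, we can take $N$ to be a multiple of $MT$ so small that $CJ^2N\leqslant\alpha(B)/2$. Then $\zeta^{\alpha(B)/2}e^{\ell(\zeta)}$ increases while $r(y_*)\leqslant2J$. The conditional probability that $r(y_*)\leqslant J$ is consequently at most $2^{-\alpha(B)/2}$, which tends to 0.

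Every treatment with $X_i>y_*$ thus has

$$P(\theta_i\geqslant0.4T\mid\mathbf X)\geqslant J/(J+1)-o(1).$$

For $X_j\leqslant T/2$ the same probability is $o(1)$ uniformly, since $r^+(T/2)\to0$ by lemma 2. All such pairs are declared different. By (12), at least $N/2$ observations exceed $y_*$. At least $k/2$ lie below $T/2$ with probability tending to 1, so $n_F\geqslant N/2$. □

## 4. Calibration of the local mass

Theorem 2 determines the order of the local mass under experimentwise calibration.

**Corollary 2.** In the LIMDIR model, suppose that $|\log M|=O(\log L)$ and that, when all means are equal, the experimentwise error rate stays bounded away from 0 and 1. Then $M\asymp(\log k)^{-1/2}$. For any bounded sequence of true means, the resulting posterior has a number of clusters of exact order $\log k$.

*Proof.* Theorem 2 excludes subsequences along which $MT\to0$ or $MT\to\infty$. Now apply corollary 1. □

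A calibrated analysis is thus nearly certain that some means differ, even when none do. Removing the spurious clusters requires a local mass that is smaller by a further factor of $\log k$.

**Theorem 3.** In the LIMDIR model, let $M(\log k)^{3/2}/\sqrt2\to\xi\in(0,\infty)$.

(i) If all true means are equal, the posterior law of $p-1$ converges in total variation, in probability, to the Poisson law with mean $\xi$.

(ii) If $k^{\beta+o(1)}$ true means equal $uT$ and the rest are 0, where $u>0$ and $h(u)<\beta<1$, then $P(p=1\mid\mathbf X)\to0$ in probability.

*Proof.* For part (i), take the common mean to be 0. Let $\mathcal A$ be the event that one cluster has size at least $(1-\varepsilon)k$ and that every other cluster has an offset $x$ from it, with $|x|\leqslant4T$, and size at most $\bar c(x)$. Here $\bar c(x)=k$ for $|x|\leqslant2\varepsilon T$, and $\bar c(x)=k^\varepsilon e^{\psi(x)}$ otherwise. Lemmas 2 and 5 and the gamma law of the weights give $P(\mathcal A)\to1$. Let $\varepsilon\to0$ so slowly that this remains true, and put

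$$O_j=P(\mathcal A,\ p=1+j\mid\mathbf X)/P(p=1\mid\mathbf X).$$

For any fixed vector of offsets $(x_i)$, the ratio

$$\int\prod_i\phi(X_i-\gamma-x_i)\,\mathrm d\gamma\Big/\int\prod_i\phi(X_i-\gamma)\,\mathrm d\gamma$$

is a likelihood ratio for the residuals $X_i-\bar X$, and so has mean 1. Relative to the single cluster, the partitions with main cluster size $c_0$ and further ordered sizes $c_1,\ldots,c_j$ carry weight

$$\frac{k!}{j!\prod_{l=0}^jc_l!}\,\frac{\prod_{l=0}^j\Gamma(c_l)}{\Gamma(k)}=\frac k{j!\,c_0c_1\cdots c_j}.$$

Therefore

$$EO_j\leqslant\frac1{(1-\varepsilon)j!}\Big[M\int_{-4T}^{4T}\{1+\log\bar c(x)\}\,\mathrm dx\Big]^j=\frac{\{\xi+o(1)\}^j}{(1-\varepsilon)j!}.\tag{17}$$

It follows that $p$ and $1/P(p=1\mid\mathbf X)$ are bounded in probability. Since $MT\log L\to0$, the active atoms coincide with the clusters with probability tending to 1.

The main atom is not in $E^-$, so (9) and the Mecke formula give

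$$jP(p=1+j\mid\mathbf X)\geqslant\nu(E^-)P(p=j\mid\mathbf X)-o_P(1).$$

The constant that defines $E^-$ can be chosen to make $\nu(E^-)$ arbitrarily close to $\xi$. Hence $O_j\geqslant\xi^j/j!-o_P(1)$. Together with (17), this shows that $E\sum_j|O_j-\xi^j/j!|\to0$, which proves part (i).

For part (ii), suppose that $P(p=1)$ does not tend to 0. When $p=1$, the measure $G$ is one atom plus unoccupied mass $O_P(1)$. By lemma 1, along a subsequence there are points $\mu$ with $d^2\{f_0,\phi(\cdot-\mu)\}\leqslant L^{O(1)}/k$. Since $\beta<1$, we have $\mu\to0$. Apply lemma 2 with all reference means equal to $\mu$ and with $H=H_0$. It gives $\beta\leqslant h(u)$, a contradiction. □

Take $\xi<\log(1/\lambda)$, and reject equality of the means when $P(p=1\mid\mathbf X)<\lambda$. This test has size tending to 0 and power tending to 1 whenever $h(u)<\beta<1$, without knowledge of $u$ or $\beta$. The boundary cannot be improved. If each mean independently equals $uT$ with probability $k^{\beta-1}$, and is 0 otherwise, no test has both errors tending to 0 when $0<\beta<h(u)$ (Ingster, 1997; Donoho and Jin, 2004).

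## 5. Conclusions

Since $P(p=1\mid\mathbf X)$ decreases in $M$, theorems 2 and 3 give three regimes for the LIMDIR model when all means are equal.

| Local mass | Posterior probability that all means are equal | Pairwise comparisons |
|---|---|---|
| $M\ll L^{-3/2}$ | tends to 1 | no errors |
| $L^{-3/2}\ll M\ll L^{-1/2}$ | tends to 0 | no errors |
| $L^{-1/2}\ll M\leqslant L^{O(1)}$ | tends to 0 | $n_F\asymp M\sqrt L$ |

Theorem 1 supports the view that local mass matters more than total mass, and it says where that mass should be measured. For the diffuse base measures considered here, the relevant quantity is $\int\psi\,\mathrm d\alpha$. For bounded means it extends over the whole range $\pm\sqrt{2\log k}$ of the noise. Two priors with the same density at the centre can therefore give different numbers of clusters, while different bounded sets of means give the same number to first order.

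The results are asymptotic in $\log k$ and assume a known variance. We have not identified the constants in theorem 2. The upper bound in theorem 1 uses the grouping of the means, and we do not claim the same formula for means that are spread continuously over a range of order $\sqrt{\log k}$.

## Appendix A

We assume condition (a), the bound $\max|\theta_i^0|\leqslant AT$ and the event (2).

*Restriction to $I$.* Every observation is at least $2T$ from the complement of $I$. A cluster of size $c$ located there has weight at most $\Gamma(c)Mk^{-4c}$ in (1). The sum of $\prod\Gamma(c_l)$ over the partitions of $j$ given treatments is $j!$. Making these treatments singletons inside $I$ instead gives weight at least $(bM/2)^j$. The posterior odds that some cluster lies outside $I$ are therefore at most

$$\sum_{j\geqslant1}\{2(1+M)k^{-3}/(bM)\}^j\to0.$$

*Proof of lemma 1.* The bound on $|G|$ follows from its gamma law.

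For $x\in I$ and $y\in2I$, a Taylor polynomial of degree $O(L)$ approximates $e^{xy}$ with relative error $k^{-3}$. By Carathéodory's theorem, any probability measure $H$ on $I$ can be replaced by one with $O(L)$ atoms in its support and the same integrals of $x^je^{-x^2/2}$ up to that degree. Round the locations to a grid of mesh $k^{-3}$ and the weights to a grid of mesh $k^{-C}$.

This produces a family of $\exp\{O(L^2)\}$ mixtures, one of which is within a factor $1\pm k^{-2}$ of any given $f_H$ on $2I$. Every such density has mass at most $k^{-9}$ outside $2I$.

Put $\mathcal L(H)=\sum_i\log\{f_H(X_i)/f_0(X_i)\}$. Independence and the arithmetic–geometric mean inequality give

$$Ee^{\mathcal L(H)/2}\leqslant\Big(\int\sqrt{f_Hf_0}\Big)^k\leqslant\exp\{-kd^2(f_H,f_0)/2\}.$$

A union bound over the family shows that, with probability tending to 1,

$$\mathcal L(H)\leqslant L^3-kd^2(f_H,f_0)\qquad\text{for all }H.\tag{18}$$

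Let $g_j$ be the weights of the member of the family that approximates $H_0$, and let $U_j$ be the grid cells of its atoms. If $\bar G(U_j)\geqslant(1-1/k)g_j$ for all $j$, then $\mathcal L(\bar G)\geqslant-2$.

The prior masses of these cells and of their complement are Dirichlet, with $O(L)$ parameters between $k^{-4}$ and $L^{O(1)}$. Consider the part of the simplex on which every coordinate exceeds its required value by $k^{-2}$. Its volume is at least $\exp\{-O(L^2)\}$, and the density on it is at least $\exp(-L^{O(1)})$. Hence there is $\Delta_1=L^{O(1)}$, with $\Delta_1\geqslant L^3$, such that $\mathcal L(\bar G)\geqslant-\Delta_1$ with posterior probability tending to 1. By (18), $d^2(f_{\bar G},f_0)\leqslant2\Delta_1/k$.

We next show that $\max u_i\leqslant L^{O(1)}$. Suppose that $kf_0(X_i)\geqslant\Delta_1L^2$. An interval of length $1/T$ about $X_i$ then has $f_0$-probability much larger than $\Delta_1/k$, and so has comparable probability under $f_{\bar G}$. Both log-densities are $O(T)$-Lipschitz there, so $u_i\leqslant C$.

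By (2), at most $\Delta_1L^3$ indices remain. For each of them, $E\{1/f_G(X_i)\mid\mathbf X\}$ is the ratio of the normalizing constants of (1) without and with treatment $i$. Considering the partitions in which $i$ is a singleton bounds this ratio by $2/(bM)$. Markov's inequality and a union bound give the claim.

Finally, (18) implies that

$$\sum_i\log\cosh(\tfrac12\log u_i)=\mathcal L\{(\bar G+H_0)/2\}-\tfrac12\mathcal L(\bar G)\leqslant2\Delta_1.$$

Since $(u-1)^2\leqslant C\max(1,u)^2\log\cosh(\frac12\log u)$, we obtain $\sum(u_i-1)^2\leqslant L^{O(1)}$. □

## References

Ascolani, F. (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. *Preprint arXiv:2606.29109*.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023) Clustering consistency with Dirichlet process mixtures. *Biometrika*, **110**, 551–558.

Bush, C. A., Lee, J. and MacEachern, S. N. (2010) Minimally informative prior distributions for non-parametric Bayesian analysis. *J. R. Statist. Soc.* B, **72**, 253–268.

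Cai, T. T. and Wu, Y. (2014) Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory*, **60**, 2217–2232.

Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Dyer, M. E., Frieze, A. M. and McDiarmid, C. J. H. (1986) On linear programs with random costs. *Math. Program.*, **35**, 3–16.

Ghosal, S. and van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233–1263.

Gopalan, R. and Berry, D. A. (1998) Bayesian multiple comparisons using Dirichlet process priors. *J. Am. Statist. Ass.*, **93**, 1130–1139.

Ignatiadis, N. and Kankanala, S. (2026) Compound decisions and empirical Bayes via Bayesian nonparametrics. *Preprint arXiv:2602.20115*.

Ingster, Yu. I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.*, **6**, 47–69.

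Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Lee, J., MacEachern, S. N., Lu, Y. and Mills, G. B. (2014) Local-mass preserving prior distributions for nonparametric Bayesian models. *Bayesian Anal.*, **9**, 307–330.

Lindsay, B. G. (1983) The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, **11**, 86–94.

Lo, A. Y. and Weng, C.-S. (1989) On a class of Bayesian nonparametric estimates: II, hazard rate estimates. *Ann. Inst. Statist. Math.*, **41**, 227–245.

Miller, J. W. and Harrison, M. T. (2014) Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, **15**, 3333–3370.

Ohn, I. and Lin, L. (2023) Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli*, **29**, 1195–1218.

Polyanskiy, Y. and Wu, Y. (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. *Preprint arXiv:2008.08244*.

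Yang, C.-Y., Xia, E., Ho, N. and Jordan, M. I. (2019) Posterior distribution for the number of clusters in Dirichlet process mixture models. *Preprint arXiv:1905.09959*.

Zhang, C.-H. (2009) Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sin.*, **19**, 1297–1318.
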